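# Blind deconvolution of covariance matrices: perturbations of any order under unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimated covariance matrices of the form $P^{1/2}WP^{1/2}$, where $P$ is the population covariance and $W$ is a rotation-invariant noise whose spectrum is unknown but has no gap. We show that a gap in the observed spectrum carries an infinite family of explicit statistics that the noise leaves unchanged. If $P$ has $k$ spikes, all detached from the bulk, these statistics recover the spikes and then the spectrum of the noise from a single matrix, even when $k$ is proportional to the dimension $m$. Their error is of order $\sqrt{k/m}$, which cannot be improved even for independent normal data.

The same statistics give a test of the equality of two populations. It detects $\|P_X-P_Y\|_F^2$ of the optimal order $\sqrt{k/m}$. When $k/m$ is below a constant, it remains conservative for populations whose bulk is not a multiple of the identity.

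## 1. Introduction

Random matrix theory describes how sampling distorts the spectrum of a large covariance matrix, and a statistician who knows the sampling mechanism can undo the distortion. With dependent data the mechanism is seldom known. Dependence between observations and correlation between variables both spread the eigenvalues, and the observed spectrum is the free multiplicative convolution of the two effects. One has to recover two unknown factors from one convolution.

This paper solves that problem for detectable perturbations of any order. General background can be found in the books of Anderson, Guionnet and Zeitouni (2010) and Bai and Silverstein (2010). When the law of the noise is known, the population spectrum is estimated by El Karoui (2008), Mestre (2008), Kong and Valiant (2017) and Arizmendi, Tarrago and Vargas (2020), and the optimal shrinkage is derived by Bun et al. (2016). Burda and Jarosz (2022) and Ying (2025a,b) allow an unknown noise within a parametric family. A nonparametric noise is handled when the number of spikes is fixed, by Nadakuditi (2014) and Donoho, Gavish and Romanov (2023). The probability theory for finitely many spikes is developed in Benaych-Georges and Nadakuditi (2011), Belinschi et al. (2017) and Ding and Ji (2023).

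Our starting point is Mariétan and Morgenthaler (2020a). They correct a single spike using only the other observed eigenvalues, and they build a two-sample test on this correction. They announce two further goals: perturbations of order $k$, and conservativeness for more general matrices. Their sequels (2020b,c) keep $k$ fixed, and the last reports a loss of accuracy as $k$ grows.

All fixed-order methods treat the observed bulk as a copy of the noise. This fails when $k$ is proportional to $m$, because the spikes then deform the bulk and each other. We show that the correction of Mariétan and Morgenthaler is the simplest case of a family of conservation laws. These laws hold at every order and for a general population matrix, and they suffice to reconstruct the spikes.

Section 2 defines the statistics and states the main theorem with its consequences for estimation and testing. Section 3 presents supporting results of separate interest. Section 4 compares the procedures with what is possible when the noise is known. All proofs are in the supplement.

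## 2. Statistics

We observe an $m\times m$ matrix
$$\hat\Sigma=P^{1/2}WP^{1/2},\qquad W=O\Lambda O^t,$$
where $O$ is Haar orthogonal and independent of the diagonal matrix $\Lambda$. Neither $P$ nor $\Lambda$ is known, and our statements are conditional on $\Lambda$.

The eigenvalues of $P$, $W$ and $\hat\Sigma$, in decreasing order, are $\theta_i$, $w_i$ and $\hat\lambda_i$. The rank of $W$ is $n$. For a symmetric matrix $\Sigma$ with ordered eigenvalues $\lambda_i$, let $d_j(\Sigma)=\lambda_j-\lambda_{j+1}$. We put $\tau=m^{-1}\mathrm{Trace}$ and write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The symbol $\oint$ includes the factor $1/(2\pi i)$.

We call $P$ a **spike model of order $k$** if $\theta_k>\theta_{k+1}=\dots=\theta_m=1$. This is assumed only where stated.

Fix $B>1$ and $0<\delta<1$. The positive constants $c,C,c_0,c_1,\kappa_0,\eta$ depend only on $B$ and $\delta$, and $c,C$ may change from line to line. The constant $\eta$ is sufficiently small and $m$ is sufficiently large.

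**Assumption 2.1.**

- (A1) *Bounds.* $B^{-1}\le\theta_i\le B$, $\;0\le w_i\le B$ and $\tau(W)\ge B^{-1}$.
- (A2) *Detectability.* $1\le k<n$, $\;k\le(1-\delta)m$ and $\mathrm E\,d_k(\hat\Sigma)\ge\delta$.
- (A3) *No gap in the noise.* $d_j(W)\le\eta$ for $j<n$. If $n<m$, then also $d_{k+m-n}(P)\le\eta$.

The last requirement is automatic in a spike model of order $k$.

**Definition 2.1.** Let $\Sigma$ be positive semidefinite with eigenpairs $(\lambda_i,u_i)$ and $d_k(\Sigma)>0$. Its **invariants** are
$$K_r(\Sigma)=m\oint T_\Sigma(z)^r\,\frac{dz}{z},\qquad T_\Sigma(z)=\frac1m\sum_{i=1}^m\frac{\lambda_i}{z-\lambda_i},\qquad r\ge1.$$
The contour encloses $\lambda_1,\dots,\lambda_k$, but neither $0$ nor the other eigenvalues. The **unbiased filter** is
$$\Psi(\Sigma)=\frac1{m-k}\sum_{a\le k<b}\frac{\lambda_a\lambda_b}{(\lambda_a-\lambda_b)^2}\,\big(u_au_a^t-u_bu_b^t\big).$$

Neither object changes when $\Sigma$ is rescaled, and neither involves a sample size.

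### 2.1. Main theorem

**Theorem 2.1.** *Under Assumption 2.1, $d_k(P)\ge c_0$. There is an event $\Omega$ of probability at least $1-Ce^{-cm}$, on which $d_k(\hat\Sigma)\ge\delta/2$, such that for every $r\ge1$ and every nonrandom symmetric matrix $M$,*
$$\mathrm E\Big[\big(K_r(\hat\Sigma)-K_r(P)\big)^2;\Omega\Big]\le C^r\,\frac km,\tag{2.1}$$
$$\mathrm E\Big[\big(\mathrm{Trace}\,M(\Psi(\hat\Sigma)-\Psi(P))\big)^2;\Omega\Big]\le C\Big(\frac{\|M\|_F^2}{m}+\|M\|^2\frac{k^2}{m^2}\Big).\tag{2.2}$$

(Proof in S2.3.)

Each $K_r$ is of size $O(k)$. The error per spike is therefore $O((km)^{-1/2})$, although the noise moves the individual eigenvalues by amounts of order one.

### 2.2. Estimation of the perturbation

**Definition 2.2.** Since $K_1=k$, the power series
$$\xi(s)=(1+s)\exp\Big(-\frac1m\sum_{r\ge1}\frac{K_r(\Sigma)}{r}s^r\Big)-1=\Big(1-\frac km\Big)s+\cdots$$
has an inverse $s(\xi)$. The **deconvolved power sums** $S_j(\Sigma)$ are defined by
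$$\sum_{j\ge1}S_j(\Sigma)\,\xi^{j-1}=\frac1{1+\xi}\Big(\frac{m-k}{\xi}-\frac m{s(\xi)}-k\Big).\tag{2.3}$$
The **blind estimator** $\check\theta_1\ge\dots\ge\check\theta_k$ is a point of $[1+c_0,B]^k$ that minimises
$$\max_{j\le\lceil c_1\log m\rceil}\Big|\sum_{a\le k}(\check\theta_a-1)^{-j}-S_j(\hat\Sigma)\Big|.$$

**Theorem 2.2.** *Suppose that Assumption 2.1 holds and that $P$ is a spike model of order $k$.*

1. *For every $j\ge1$,*
$$\mathrm E\Big[\Big(S_j(\hat\Sigma)-\sum_{a\le k}(\theta_a-1)^{-j}\Big)^2;\Omega\Big]\le C^j\,\frac km .$$
2. *The blind estimator satisfies $\;\mathrm E\,\frac1k\sum_{a\le k}|\check\theta_a-\theta_a|\le C/\log m$.*
3. *The spectral distribution of $W$ can be estimated consistently from the eigenvalues of $\hat\Sigma$.*
4. *For every fixed $\ell$, one can compute from these eigenvalues a function $\hat f$ such that*
$$\tau\big(\hat f(\hat\Sigma)-P\big)^2\le\min_{f\ \ell\text{-Lipschitz}}\tau\big(f(\hat\Sigma)-P\big)^2+o_p(1).$$

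(Proof in S2.5.)

Part 4 says that shrinkage with the noise unknown is asymptotically as good as shrinkage chosen by an oracle who knows $P$.

**Special case.** Expanding (2.3) gives
$$S_1(\hat\Sigma)=\frac1{m-k}\sum_{a\le k<b}\frac{\hat\lambda_b}{\hat\lambda_a-\hat\lambda_b}.$$
If the $k$ spikes share a value $\theta$, then $1+k/S_1(\hat\Sigma)$ estimates it with error $O_p((km)^{-1/2})$. For $k=1$ this is exactly the estimator of Mariétan and Morgenthaler (2020a).

### 2.3. Test statistic and null behaviour

Let $\hat\Sigma_X$ and $\hat\Sigma_Y$ be independent, with orders $k_X$ and $k_Y$. Their noises may have different spectra. Using for each matrix its own order, put
$$Q=S_2+2S_3+S_4+\frac{(S_1+S_2)^2}{m-k},\qquad D=Q(\hat\Sigma_X)+Q(\hat\Sigma_Y)-2\,\mathrm{Trace}\,\Psi(\hat\Sigma_X)\Psi(\hat\Sigma_Y).$$

**Theorem 2.3.** *Suppose that both matrices satisfy Assumption 2.1, and let $k=\max(k_X,k_Y)$ and $\rho\ge1$. Reject $P_X=P_Y$ when $D>\rho\sqrt{k/m}$. The probability of error is at most $C\rho^{-2}+Ce^{-cm}$ in each of the following cases.*

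1. *$P_X=P_Y$ is a spike model of order $k_X=k_Y$.*
2. *$P_X=P_Y$ is a general matrix and $k_X=k_Y\le\kappa_0m$.*
3. *$P_X$ and $P_Y$ are spike models of orders $k_X$ and $k_Y$, and $\|P_X-P_Y\|_F^2\ge C\rho\sqrt{k/m}$.*

(Proof in S2.6.)

Case 2 is conservativeness for general matrices, with an order that may grow linearly in $m$.

### 2.4. Discussion

The condition on $W$ in (A3) holds with probability tending to one for normal data whose temporal covariance has a continuous positive spectral density (Bai and Silverstein, 2010, Chapter 6). This includes the AR and ARMA examples of Mariétan and Morgenthaler (2020a), and it allows more variables than observations.

The gap in (A2) is visible on the scree plot, because $d_k(\hat\Sigma)$ concentrates around its mean. A sufficient condition for it is $\theta_kw_m-\theta_{k+1}w_1\ge\delta$.

Neither condition can simply be dropped. If the eigenvectors of $P$ are uniformly random, then $\hat\Sigma$ is itself rotation invariant. It is thus explained equally well by the population $\mathrm I$ and the noise $W'=\hat\Sigma$, with $B^2$ in place of $B$. Without (A3) this explanation is always available. With (A3) it is available whenever $\hat\Sigma$ has no gap.

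## 3. Further results

The first two results below enter the proofs of the preceding theorems. The third goes beyond the spike model.

### 3.1. Exact separation

**Theorem 3.1.** *Under Assumption 2.1, even without the restriction $k\le(1-\delta)m$, we have $d_k(P)\ge c_0$. If $P$ is a spike model of order $k$, then with probability at least $1-Ce^{-cm}$,*
$$k=\max\{j<\mathrm{rank}\,\hat\Sigma:\ d_j(\hat\Sigma)\ge\delta/2\}.$$

(Proof in S2.2.)

The order therefore need not be known. For independent data, the first statement corresponds to the exact separation theorem of Bai and Silverstein (2010, Chapter 6).

### 3.2. The spikes as a function of the invariants

**Lemma 3.1.** *If $P$ is a spike model of order $k$, then*
$$S_j(P)=\sum_{a\le k}(\theta_a-1)^{-j}\qquad\text{and}\qquad Q(P)=\mathrm{Trace}\,\Psi(P)^2.$$
*If $P$ is any matrix with spectrum in $[B^{-1},B]$, $d_k(P)\ge c_0$ and $k\le\kappa_0m$, then $Q(P)\le\mathrm{Trace}\,\Psi(P)^2$.*

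(Proof in S2.4.)

### 3.3. Eigenvalues hidden in the bulk

The numbers $K_r/m$ make sense for any finitely supported probability measure on $(0,\infty)$ whose atoms are split into a nonempty upper group and a nonempty lower group.

**Theorem 3.2.** *These numbers determine the measure up to a dilation. Consequently, suppose that Assumption 2.1 holds with $k\ge\delta m$, and that the number of distinct eigenvalues of $P$ has a known fixed bound. Then the spectral distribution of $P$ can be estimated consistently, up to scale.*

(Proof in S2.7.)

A single visible gap thus reveals all the population eigenvalues of macroscopic multiplicity, including those whose sample clusters have merged.

## 4. Comparison with existing procedures

The estimators of Mestre (2008) are also contour integrals around separated clusters. Their integrands contain the ratio of dimension to sample size and rely on the Marchenko–Pastur equation. The Frobenius test of Li and Chen (2012) likewise uses independent observations. In the proportional regime it needs $\|P_X-P_Y\|_F^2$ of order one, whatever $k$ is.

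The next result shows that knowing the noise would not improve the rates of Theorems 2.2(1) and 2.3.

**Theorem 4.1.** *Let $B\ge30$ and $1\le k\le(1-\delta)m$. Suppose each sample is known to consist of $4m$ independent centred normal vectors, whose covariance is a spike model of order $k$ with spikes in $[20,30]$. Then Assumption 2.1 holds with probability tending to one. Moreover:*

1. *Every estimator of $S_j(P)$ has maximal mean squared error at least $b_jk/m$, where $b_j>0$ depends only on $j$.*
2. *For every $\epsilon>0$ there is $b>0$ such that, for every test of $P_X=P_Y$ against $\|P_X-P_Y\|_F^2\ge b\sqrt{k/m}$, the two maximal error probabilities sum to at least $1-\epsilon-o(1)$.*

(Proof in S2.8.)

### 4.1. Conclusion

For detectable spikes of any order, one spectrum determines both the population and the noise. Unknown dependence costs at most a constant factor in estimating the power sums and in comparing two populations.

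Some questions are not settled here. We give rates rather than limit laws, so the critical value of the test is not exact. We do not prove that the rate $1/\log m$ is optimal; the bound of Kong and Valiant (2017) for independent data is also logarithmic. Conservativeness is proved only for $k\le\kappa_0m$, and the spikes are assumed bounded.

# Supplement

The idea of the main proof is as follows. In the limit, subordination (Biane, 1998) gives $T_{\hat\Sigma}(z)=T_P(\omega)=T_W(\zeta)$, where $z/\omega$ is a function of $\zeta$. The form $T_{\hat\Sigma}^r\,dz/z$ then splits into a population part and a noise part. The noise part is holomorphic outside an interval, including at infinity, so its integral vanishes. For free additive semigroups, related conservation laws are implicit in the complex Burgers equation of Voiculescu (1986). We carry out the argument at finite $m$.

## S1. Notation and preliminary facts

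We may take $P$ diagonal and $O\in SO(m)$. We use the following standard inequalities (Meckes, 2019, Chapter 5). If a real function $f$ is $\ell$-Lipschitz on $SO(m)$ for the Frobenius norm, then
$$\Pr(|f-\mathrm Ef|>s)\le2e^{-cms^2/\ell^2},\qquad \mathrm{Var}f\le \frac Cm\,\mathrm E\|\nabla f\|_F^2.\tag{S.1}$$
We also use that a Lipschitz function, applied to symmetric matrices, is Lipschitz for the Frobenius norm.

**Cutoff.** Let $x_0=\mathrm E(\hat\lambda_k+\hat\lambda_{k+1})/2$, so that $x_0\ge\delta/2$, and let
$$\Omega=\{\hat\lambda_{k+1}<x_0-\delta/3,\ \ \hat\lambda_k>x_0+\delta/3\}.$$
By (S.1), $\Pr(\Omega^c)\le Ce^{-cm}$. Take a smooth function $0\le\chi\le1$ that vanishes within $\delta/4$ of $x_0$ and equals one beyond distance $\delta/3$. Put
$$G(z)=P^{1/2}\chi(\hat\Sigma)(z-\hat\Sigma)^{-1}P^{1/2},\qquad H(z)=\chi(\hat\Sigma)\hat\Sigma(z-\hat\Sigma)^{-1},$$
$$g=\mathrm E\,\tau G,\qquad t=\mathrm E\,\tau H=\mathrm E\,\tau(WG).$$
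On $\Omega$ we have $G=(zP^{-1}-W)^{-1}$ and $\tau H=T_{\hat\Sigma}$. For the values of $z$ used below, $G$ and $H$ are bounded and $C$-Lipschitz in $O$. Identities valid on $\Omega$ therefore hold in expectation up to $O(e^{-cm})$. We absorb such terms without comment.

**Contour.** The functions $g$ and $t$ are Cauchy transforms of positive measures on $[0,B^2]$ with masses in $[c,C]$. Thus $g',t'\le-c$ within $\delta/8$ of $x_0$, and we can choose $x$ there with $|g(x)|,|t(x)|\ge c$.

Let $\Gamma$ be the circle with diameter $[x,x']$, where $x'=B^2+1$. We have $g(x'),t(x')\ge c$, and $|\mathrm{Im}\,g|,|\mathrm{Im}\,t|\ge c|\mathrm{Im}\,z|$ on $\Gamma$. Hence $c\le|g|,|t|\le C$ on an annulus $\mathcal A$ of width $c$ around $\Gamma$. Let $\mathcal D$ be the disc obtained by filling in $\mathcal A$. It stays at distance $c$ from $0$. On $\mathcal A$ define
$$L=t/g,\qquad \omega=z/L,\qquad \zeta=L+1/g.$$

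Write $\operatorname{wind}f$ for the winding number of $f(\Gamma)$ around $0$. A Cauchy transform $f$ of the above kind is positive at $x'$ and exchanges the two half-planes. If $f(x)\neq0$, it follows that
$$\operatorname{wind}f=-\mathbf 1\{f(x)<0\}.\tag{S.2}$$
When $k/m$ is below a small constant, $g(x)$ and $t(x)$ are positive. Indeed, the upper eigenvalues contribute $O(k/m)$ and the others contribute at least $c$.

**The class $\mathcal N$.** This class keeps track of the factor $k/m$.

- A scalar function analytic on $\mathcal A$ belongs to $\mathcal N$ if it equals $f_0+f_1$, where $f_0$ is analytic and bounded by $C$ on $\mathcal D$, and $|f_1|\le Ck/m$ on $\mathcal A$.
- For a matrix function we require the same of $f_0$, together with $\|f_1\|\le C$ and $\|f_1\|_1\le Ck$.

Splitting the spectral sum at $k$ shows that $G,H\in\mathcal N$ on $\Omega$. The class is stable under sums, products, expectation and $\tau$. It is stable under differentiation after narrowing $\mathcal A$, which we do finitely many times. By Cauchy's theorem, scalar and matrix members satisfy respectively
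$$\Big|\oint_\Gamma f\,dz\Big|\le C\frac km,\qquad\Big\|\oint_\Gamma f\,dz\Big\|_1\le Ck.\tag{S.3}$$
We write $f\simeq h$ if $m(f-h)\in\mathcal N$.

*Inverse rule.* Let $f\in\mathcal N$ be scalar with $|f|\ge c$. If $k/m$ is bounded below, or if $\operatorname{wind}f=0$, then $1/f\in\mathcal N$.

In the first case every bounded analytic function belongs to $\mathcal N$. In the second we may assume that $k/m$ is small. Rouché's theorem then shows that $f_0$ has no zero in $\mathcal D$, and the minimum principle gives $|f_0|\ge c/2$ there. This proves the rule. In particular, $g,t,L,\omega$, their reciprocals, and $\zeta$ all belong to $\mathcal N$.

## S2. Theorems and proofs

### S2.1. Approximate subordination

The method of this subsection is due to Pastur and Vasilchuk (2000); see also Kargin (2015). We need the additional information that the remainders lie in $\mathcal N$.

**Lemma S.1.** *There are $R,\tilde R\in\mathcal N$ such that*
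$$(zP^{-1}-L)\,\mathrm EG=\mathrm I+R/m,\qquad(\zeta-\Lambda)\,\mathrm E[O^tGO]=\mathrm I+\tilde R/m.\tag{S.4}$$

*Proof.* Let $A_{ij}=e_ie_j^t-e_je_i^t$. Invariance under $O\mapsto e^{sA_{ij}}O$ gives $\mathrm E\,G(A_{ij}W-WA_{ij})G=0$. Take the $(i,l)$ entry, sum over $i$, and use the symmetry of $G$. This yields
$$\mathrm E\big[\tau(G)WG-\tau(WG)G\big]=\frac1m\,\mathrm E\big[GWG-WG^2\big].\tag{S.5}$$

By (S.1), $\tau G$ and $\tau(WG)$ have standard deviation at most $C/m$. For $\|M\|\le1$, the variables $\mathrm{Trace}\,MG$ and $\mathrm{Trace}\,MWG$ have standard deviation at most $C$. By duality, replacing the two normalised traces in (S.5) by their means costs at most $C/m$ in trace norm. Hence $g\,\mathrm E[WG]\simeq t\,\mathrm EG$. Substituting $WG=zP^{-1}G-\mathrm I$ gives the first equation.

For the second, apply the same argument to $\tilde G=O^tGO$, using right multiplication of $O$. The rotating matrix is now $\tilde W=zO^tP^{-1}O$, and $\tilde W\tilde G=\mathrm I+\Lambda\tilde G$. We obtain $g(\mathrm I+\Lambda\,\mathrm E\tilde G)\simeq(1+t)\,\mathrm E\tilde G$, and $(1+t)/g=\zeta$. ∎

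The expectations in (S.4) are bounded. Hence, on $\mathcal A$ and for every $j$,
$$|z/\theta_j-L|\ge c,\qquad|\omega-\theta_j|\ge c,\qquad|\zeta-w_j|\ge c.\tag{S.6}$$

### S2.2. Exact separation

**Lemma S.2.** *Let $N_P=\#\{j:x/\theta_j<L(x)\}$ and $N_W=\#\{j:w_j>\zeta(x)\}$. Then*
$$k=N_P+N_W-m\,\mathbf 1\{g(x)<0\}.$$

*Proof.* **Step 1: factorisation.** We use the factorisation from Haagerup's (1997) treatment of the R-transform. Put
$$\alpha=g(zP^{-1}-L),\quad\beta=g(\zeta-W),\quad U=\alpha^{-1}-\mathrm I,\quad V=\beta^{-1}-\mathrm I,\quad F=G/g.$$
All are bounded, and (S.4) gives $\tau U,\tau V=O(1/m)$. On $\Omega$,
$$F^{-1}=\alpha+\beta-\mathrm I=\alpha(\mathrm I-UV)\beta.\tag{S.7}$$

The diagonal entries of $\mathrm EG$ and $\mathrm E\tilde G$ are Cauchy transforms of positive measures. So (S.2) and (S.4) give
$$\operatorname{wind}(z/\theta_j-L)=\mathbf 1\{x/\theta_j<L(x)\},\qquad\operatorname{wind}(\zeta-w_j)=\mathbf 1\{w_j>\zeta(x)\}.\tag{S.8}$$
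Take determinants in (S.7). On $\Omega$ we find
$$\operatorname{wind}\det(\mathrm I-UV)=k-N_P-N_W+m\,\mathbf 1\{g(x)<0\}.$$
This is a nonrandom integer, so it suffices to show that it is $O(1/m)$.

**Step 2: a contraction bound.** Let $u=\tau U^2$, $v=\tau V^2$, $u_*=\tau|U|^2$ and $v_*=\tau|V|^2$. These are nonrandom. By (S.4),
$$g=\tau(zP^{-1}-L)^{-1}+O(1/m)=\tau(\zeta-\Lambda)^{-1}+O(1/m).$$
For $\mathrm{Im}\,z>0$, let $\phi=\mathrm{Im}(1/g)$, which is comparable to $\mathrm{Im}\,z$. Taking imaginary parts gives
$$\frac{\phi}{1+u_*}\ge\frac{\mathrm{Im}\,z}{B}-\mathrm{Im}\,L-\frac Cm,\qquad\frac\phi{1+v_*}=\mathrm{Im}\,\zeta+O(1/m).\tag{S.9}$$
Add these relations and use $\mathrm{Im}\,\zeta-\mathrm{Im}\,L=\phi$:
$$\phi\,\frac{1-u_*v_*}{(1+u_*)(1+v_*)}\ge\frac{\mathrm{Im}\,z}B-\frac Cm .$$
Thus $|uv|\le u_*v_*\le1-c$ when $\mathrm{Im}\,z\ge m^{-1/2}$. By conjugation and Lipschitz continuity, $|uv|\le1-c$ on all of $\Gamma$.

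**Step 3: the leading term of $R$.** On $\Omega$ we have $GW-WG=F\alpha-\alpha F$. The proof of Lemma S.1 therefore shows that
$$R=\mathrm E[F\alpha F-\alpha F^2]$$
up to a matrix of trace norm at most $C$.

Fix $z$ and a bounded diagonal matrix $M$. For complex $|\varepsilon|\le c$, put $F_\varepsilon=F(\mathrm I+\varepsilon MF)^{-1}$, which equals $(\alpha+\varepsilon M+\beta-\mathrm I)^{-1}$ on $\Omega$. Define
$$\gamma=\mathrm E\,\tau F_\varepsilon,\qquad p=\gamma^{-1}\,\mathrm E\,\tau\big((\beta-\mathrm I)F_\varepsilon\big),\qquad q=\gamma^{-1}-1-p.$$
At $\varepsilon=0$ we have $\gamma=1$ and $p=q=0$. The argument of Lemma S.1, with $\beta-\mathrm I$ as the rotating matrix, gives
$$\mathrm EF_\varepsilon=(\alpha+\varepsilon M+p)^{-1}+O(1/m),\qquad\gamma=\tau(\beta+q)^{-1}+O(1/m).$$

The errors are analytic in $\varepsilon$, so we may differentiate at $0$. Up to $O(1/m)$,
$$\mathrm E[FMF]=(M+\dot p)\alpha^{-2},\qquad-\dot\gamma=\tau(M\alpha^{-2})+(1+u)\dot p=(1+v)\dot q=\dot p+\dot q.$$
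By Step 2 these equations give $\dot p=v\,\tau(M\alpha^{-2})/(1-uv)+O(1/m)$.

Take $M=\alpha$ and then $M=\mathrm I$. It follows that $R\alpha$ equals $vU/(1-uv)$ plus a bounded scalar, up to a matrix of trace norm at most $C$. Let primes denote derivatives in $z$. Since $\tau U'=O(1/m)$,
$$\tau(R\alpha U')=\frac{v\,u'}{2(1-uv)}+O(1/m).\tag{S.10}$$

**Step 4: the winding number.** By (S.7), $(\mathrm I-UV)^{-1}=\beta F\alpha$. Hence on $\Omega$,
$$-\big(\log\det(\mathrm I-UV)\big)'=\mathrm{Trace}\,(\alpha F-\mathrm I)\alpha U'+\mathrm{Trace}\,(\beta F-\mathrm I)\beta V'.$$
The expectation of the first term is (S.10). Conjugation by $O$ exchanges the roles of $\alpha$ and $\beta$, so the second has expectation $uv'/(2(1-uv))+O(1/m)$. The sum is
$$-\tfrac12\big(\log(1-uv)\big)'+O(1/m).$$
Since $|uv|<1$, its integral over $\Gamma$ is $O(1/m)$. ∎

**Proof of Theorem 3.1.** So far we have used neither (A3) nor $k\le(1-\delta)m$. Choose $\eta$ smaller than the constant in (S.6). Then (A3) forces $N_W\in\{0,n,m\}$.

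- If $g(x)>0$, then $N_P+N_W=k<n$, so $N_W=0$.
- If $g(x)<0$, then $N_W\ge k>0$. The case $N_W=n<m$ would give $N_P=k+m-n$. By (S.6), $P$ would then have a gap larger than $\eta$ at that index, contrary to (A3). So $N_W=m$.

In both cases $N_P=k$. Hence $L(x)>0$ and $\theta_{k+1}+c\le\omega(x)\le\theta_k-c$, which proves $d_k(P)\ge c_0$.

For a spike model, apply this result with $\delta/4$ in place of $\delta$, decreasing $\eta$ if necessary. For $k<j<n$ we have $d_j(P)=0$, so $\mathrm E\,d_j(\hat\Sigma)<\delta/4$. Now (S.1) and a union bound give the second statement. ∎

We record two consequences. Since $L(x)>0$, (S.2) gives $\operatorname{wind}L=0$. Together with (S.8), this yields
$$\operatorname{wind}\omega=0,\qquad\operatorname{wind}(\omega-\theta_j)=\mathbf 1\{j\le k\}.\tag{S.11}$$

Next, let $J=[w_m,w_1]$. The point $\zeta(x)$ lies outside $J$ because $N_W\in\{0,m\}$. The point $\zeta(x')$ lies to the right of $J$ by (S.4), because $\mathrm E\tilde G(x')$ has positive diagonal. Both are at distance at least $c$ from $J$, by (S.6). By (S.9), $|\mathrm{Im}\,\zeta|\ge c|\mathrm{Im}\,z|-C/m$. As $\zeta$ is Lipschitz, we conclude that
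$$\zeta(\Gamma)\cap J=\emptyset.\tag{S.12}$$

### S2.3. Main theorem

**The noise part.** If $k/m$ is small, then $g(x)>0$ and $N_W=0$, so every $\zeta-w_j$ has winding number zero. The inverse rule thus gives $(\zeta-\Lambda)^{-1}\in\mathcal N$ for every $k$.

Define $g_W(y)=\tau(y-\Lambda)^{-1}$ and $L_W=T_W/g_W$. By (S.4) and the identity $t=\zeta g-1$,
$$g\simeq g_W(\zeta),\qquad t\simeq T_W(\zeta),\qquad L\simeq L_W(\zeta).$$

Both $g_W$ and $T_W$ are Cauchy transforms of nonzero positive measures on $J$, so they do not vanish outside $J$. Also $L_W(\infty)=\tau W>0$. The function $T_W^rL_W'/L_W$ is therefore holomorphic on $\mathbb C\setminus J$ and is $O(y^{-2})$ at infinity. It has a primitive there, so by (S.12) its integral along $\zeta(\Gamma)$ is zero. Now (S.3) gives
$$\Big|m\oint_\Gamma t^r\,\frac{dL}L\Big|\le C^r\frac km.\tag{S.13}$$

**The population part.** The last $m-k$ diagonal entries of $zP^{-1}-L$ have winding number zero, and the inverses of the first $k$ are bounded. Hence $(zP^{-1}-L)^{-1}\in\mathcal N$. On $\Omega$ we have $H=zP^{-1/2}GP^{-1/2}-\mathrm I$, so (S.4) yields
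$$\mathrm EH\simeq P(\omega-P)^{-1},\qquad t\simeq T_P(\omega).\tag{S.14}$$
We have $dz/z=d\omega/\omega+dL/L$. By (S.3), (S.13) and (S.14),
$$m\oint_\Gamma t^r\frac{dz}z=m\oint_{\omega(\Gamma)}T_P(\omega)^r\frac{d\omega}\omega+O\Big(C^r\frac km\Big).$$
By (S.11), the first term on the right is $K_r(P)$.

**Fluctuations.** The variable $\hat K_r=m\oint_\Gamma(\tau H)^r\,dz/z$ equals $K_r(\hat\Sigma)$ on $\Omega$. Since $\mathrm{Var}(\tau H)\le C/m^2$, we have $\mathrm E(\tau H)^r=t^r+O(C^r/m^2)$. Therefore
$$|\mathrm E\hat K_r-K_r(P)|\le C^rk/m.$$

On $\Omega$, the gradient of $\hat K_r$ with respect to $\hat\Sigma$ is
$$r\oint_\Gamma(\tau H)^{r-1}(z-\hat\Sigma)^{-2}\,dz .$$
Its operator norm is at most $C^r$, and its trace norm is at most $C^rk$ by (S.3). Its squared Frobenius norm is thus at most $C^{2r}k$. Off $\Omega$, the squared Frobenius norm of the gradient is at most $C^{2r}m$. So (S.1) gives $\mathrm{Var}\,\hat K_r\le C^rk/m$, and (2.1) follows.

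**The filter.** A residue calculation shows that
$$\Psi(\Sigma)=-\frac m{m-k}\oint\Sigma(z-\Sigma)^{-1}\,T_\Sigma'(z)\,dz .$$
Let $\hat\Psi=-\frac m{m-k}\oint_\Gamma H\,\tau(H')\,dz$, which equals $\Psi(\hat\Sigma)$ on $\Omega$. As in Lemma S.1, replacing $\tau H'$ by $t'$ changes its expectation by at most $C/m$ in trace norm. Then (S.14), (S.3) and (S.11) give
$$\|\mathrm E\hat\Psi-\Psi(P)\|_1\le Ck/m.$$

Finally, $\tau H'$ is bounded and $C/\sqrt m$-Lipschitz, while $|\mathrm{Trace}\,MH|\le C\sqrt m\|M\|_F$. Hence $\mathrm{Trace}\,M\hat\Psi$ is $C\|M\|_F$-Lipschitz, and (S.1) gives (2.2). ∎

### S2.4. The spikes as a function of the invariants

**Spike models.** Let $\theta$ be a pole of $T_P$. For small $s$, the equation $T_P(\omega)=1/s$ has a single root $\omega_\theta(s)$ near $\theta$. Integrate $\log\omega\;d\log(1-sT_P)$ over a small circle around $\theta$, once by residues and once by parts. This gives
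$$\log\frac{\omega_\theta(s)}\theta=\sum_{r\ge1}\frac{s^r}r\operatorname{Res}_{\theta}\frac{T_P(\omega)^r}{\omega}.\tag{S.15}$$

The residues of $T_P^r/\omega$ sum to zero, and the residue at $0$ is $(-1)^r$. In a spike model the residue at $1$ is therefore $-(-1)^r-K_r(P)/m$. By (S.15), the root near $1$ is $1+\xi(s)$.

With $y_a=1/(\theta_a-1)$, we obtain
$$\frac m{s(\xi)}=mT_P(1+\xi)=\frac{m-k}\xi-k-(1+\xi)\sum_{a\le k}\frac{y_a}{1-y_a\xi}.$$
Comparison with (2.3) gives $S_j(P)=\sum_ay_a^j$. The eigenvalues of $\Psi(P)$ are $y_a+y_a^2$ for $a\le k$, and $-(S_1+S_2)/(m-k)$ repeated $m-k$ times. Thus $Q(P)=\mathrm{Trace}\,\Psi(P)^2$.

**General matrices.** Let $\kappa=k/m$. Let $\nu_1$ be the empirical distribution of the upper $k$ eigenvalues and $\nu_0$ that of the others. Write $T_P=(1-\kappa)T_0+\kappa T_1$ accordingly, and let $\sigma^2$ be the variance of $\nu_0$. We fix $\nu_1$ and regard
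$$\Delta(\kappa,\nu_0)=\big(\mathrm{Trace}\,\Psi(P)^2-Q(P)\big)/k$$
as a function of real $\kappa\in[0,1/2]$.

Since $T_0$ is analytic inside the contour, $K_r/k$ is a polynomial in $\kappa$ and the integrals $\oint T_0^iT_1^j\,dz/z$. Its value at $\kappa=0$ is $r\int T_0^{r-1}d\nu_1$.

By (2.3), $S_j/m$ is a smooth function of $K_1/m,\dots,K_{j+1}/m$ that vanishes at the origin. Its linear part is $K_{j+1}/((j+1)m)$. Thus $Q/k$ is smooth down to $\kappa=0$, where it equals $\int(T_0+T_0^2)^2d\nu_1$.

Put $y=\theta'/(\theta-\theta')$, with $\theta\sim\nu_1$ and $\theta'\sim\nu_0$. Then
$$\frac{\mathrm{Trace}\,\Psi(P)^2}k=\int\Big(\int(y+y^2)\,d\nu_0\Big)^2d\nu_1+\frac\kappa{1-\kappa}\int\Big(\int(y+y^2)\,d\nu_1\Big)^2d\nu_0 .$$
Here $\int(y+y^2)\,d\nu_0=T_0+T_0^2+\mathrm{Var}_{\nu_0}(y)$. Since $T_0(\theta)\ge c$ and $\partial y/\partial\theta'\ge c$, we get $\Delta(0,\nu_0)\ge c\sigma^2$.

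If $\nu_0$ is replaced by the point mass at its mean, $\Delta$ vanishes for every $\kappa$. This follows from the calculation for spike models, which is scale invariant and valid for real weights.

Now $\Delta$ is a smooth function of $\kappa$ and of finitely many integrals of smooth kernels against product powers of $\nu_0$. By Taylor's formula, the replacement changes each of these integrals by at most $C\sigma^2$. Therefore $|\partial_\kappa\Delta(\kappa,\nu_0)|\le C\sigma^2$, and
$$\Delta(\kappa,\nu_0)\ge(c-C\kappa)\sigma^2\ge0\qquad\text{for }\kappa\le\kappa_0.\qquad∎$$

### S2.5. Estimation

**Part 1.** On $\Omega$, both $|K_r(\hat\Sigma)|$ and $|K_r(P)|$ are at most $mC^r$. For a small constant $s_0$, put
$$e=\sum_{r\ge1}s_0^r\,|K_r(\hat\Sigma)-K_r(P)|.$$
By (2.1) and Minkowski's inequality, $\mathrm E[e^2;\Omega]\le Ck/m$.

On $|s|\le s_0$, the two functions $\xi(s)$ differ by at most $Ce/m$. Their derivatives are within $\delta/2$ of $1-k/m\ge\delta$. Their inverses are therefore defined on a disc $|\xi|\le c$ and differ there by at most $Ce/m$. On the boundary of this disc they are bounded away from zero. Cauchy's estimate in (2.3) gives
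$$|S_j(\hat\Sigma)-S_j(P)|\le C^je,\qquad|S_j(\hat\Sigma)|+|S_j(P)|\le C^jm.\tag{S.16}$$
This holds for general $P$. With Lemma 3.1 it proves part 1.

**Part 2.** We use moment matching, as in Kong and Valiant (2017). Let $j_0=\lceil c_1\log m\rceil$ and $\check y_a=1/(\check\theta_a-1)$. The true spikes are admissible in the minimisation. So, on $\Omega$, the first $j_0$ power sums of $(\check y_a)$ and $(y_a)$ differ by at most $2C^{j_0}e$.

By Jackson's theorem, a 1-Lipschitz function on $[0,1/c_0]$ that vanishes at $0$ is within $C/j_0$ of a polynomial of degree $j_0$. This polynomial is bounded on the interval, so its coefficients are at most $C^{j_0}$. Kantorovich duality gives
$$\frac1k\sum_{a\le k}|\check y_a-y_a|\le\frac C{j_0}+C^{j_0}\frac ek .$$
We have $\mathrm E[e/k;\Omega]\le Cm^{-1/2}$, so the second term is negligible if $c_1$ is small. Finally, $|\check\theta_a-\theta_a|\le B^2|\check y_a-y_a|$, and the loss is bounded off $\Omega$.

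**Parts 3 and 4.** By asymptotic freeness (Collins and Śniady, 2006), $\tau\hat\Sigma^j$ and $\tau(P\hat\Sigma^j)$ are, up to $o_p(1)$, universal polynomials in the moments of $P$ and $W$. The first is $(\tau P)^j\,\tau W^j$ plus terms that involve only lower moments of $W$.

Part 2 estimates all moments of $P$ consistently. Solving recursively estimates all moments of $W$. Since the spectrum of $W$ is bounded, this proves part 3.

We can then estimate $\tau(P\hat\Sigma^j)$ for every $j$. In part 4 we may restrict to $0\le f\le B$, because clipping reduces the loss. These $\ell$-Lipschitz functions form a compact subset of $C[0,B^2]$. Bernstein approximation of slowly increasing degree estimates $\tau(Pf(\hat\Sigma))$ uniformly over this set. Let $\hat f$ minimise the resulting estimate of $\tau f(\hat\Sigma)^2-2\tau(Pf(\hat\Sigma))$. ∎

### S2.6. The test

Let $\bar D$ be the value of $D$ at $(P_X,P_Y)$, and work on $\Omega_X\cap\Omega_Y$. By (S.16), each term $Q$ has mean squared error at most $Ck/m$.

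All four matrices $\Psi$ have operator norm at most $C$ and squared Frobenius norm at most $Ck$. Apply (2.2) to $X$, conditionally on $Y$, with $M=\Psi(\hat\Sigma_Y)$. Then apply it to $Y$ with $M=\Psi(P_X)$. This gives
$$\mathrm E\big[(D-\bar D)^2;\Omega_X\cap\Omega_Y\big]\le Ck/m.$$

By Lemma 3.1, $\bar D=0$ in case 1 and $\bar D\le0$ in case 2. In case 3, let $\psi_{X,i}$ be the eigenvalue of $\Psi(P_X)$ on the eigenvector $u_{X,i}$ of $P_X$, and similarly for $Y$. Then
$$\bar D=\|\Psi(P_X)-\Psi(P_Y)\|_F^2=\sum_{i,j}(\psi_{X,i}-\psi_{Y,j})^2\langle u_{X,i},u_{Y,j}\rangle^2 .$$
We claim that $|\psi_{X,i}-\psi_{Y,j}|\ge c|\theta_{X,i}-\theta_{Y,j}|$ for all $i,j$.

- For two spikes, this holds because $\theta/(\theta-1)^2$ has derivative at most $-c$ on $(1,B]$.
- For a spike and a bulk eigenvalue, one $\psi$ is at least $c$ and the other is negative.
- For two bulk eigenvalues, the right side is zero.

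Hence $\bar D\ge c\|P_X-P_Y\|_F^2$. Chebyshev's inequality completes all three cases. ∎

### S2.7. Hidden eigenvalues

Let the measure have atoms $\vartheta_1>\dots>\vartheta_N$, upper group $\mathcal J=\{1,\dots,i\}$ with $0<i<N$, and transform $T$. For large $h$, let $\omega_j(h)$ be the root of $T(\omega)=h$ near $\vartheta_j$. By (S.15), the invariants determine
$$\Pi(h)=\prod_{j\in\mathcal J}\omega_j(h)$$
up to a constant factor.

The rational function $T$ has degree $N$ and decreases strictly between its poles. It is thus an unramified covering of the real projective line. Continuation once around that line permutes the roots cyclically. When $h$ decreases along the real axis, $\omega_1$ has a pole at $h=0$ and a zero at $h=-1$. All other roots are finite and nonzero at $h=0$.

Suppose a second measure, with transform $\tilde T$ and roots $\tilde\omega_j$, has the same invariants. Let $\mathcal G$ be the Galois group over $\mathbb C(h)$ of the field generated by both sets of roots. Let $\mathcal U$ be the set of $\sigma\in\mathcal G$ for which $\sigma\Pi$, continued along the positive axis, has a pole at $0$. This set is the same for both measures, and
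$$\mathcal U=\{\sigma:1\in\sigma\mathcal J\}.$$

For $\pi\in\mathcal G$, we have $\pi\mathcal U=\mathcal U$ exactly when $1$ and $\pi(1)$ belong to the same sets $\sigma\mathcal J$. These sets include all cyclic shifts of the proper interval $\mathcal J$, and such shifts separate points. So $\pi\mathcal U=\mathcal U$ exactly when $\pi$ fixes $\omega_1$. The same holds for $\tilde\omega_1$.

By the Galois correspondence, $\mathbb C(\omega_1)=\mathbb C(\tilde\omega_1)$, so $\tilde\omega_1$ is a Möbius function of $\omega_1$. The values at $h=0$ and $h=-1$ show that this function fixes $\infty$ and $0$. Hence $\tilde\omega_1=a\omega_1$ and $\tilde T(a\omega)=T(\omega)$. This proves the first statement.

For the second, consider the split measures on $[B^{-1},B]$ with the given bound on the number of atoms, a gap of at least $c_0$, and mass at least $\delta$ on each side. They form a compact set. On it, the normalised invariants are continuous and determine the measure up to dilation. By (2.1), minimising the distance to $(K_r(\hat\Sigma)/m)_r$ with weights $s_0^r$ is therefore consistent. ∎

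### S2.8. Lower bounds

The spectrum of $W$ converges in Hausdorff distance to $[1/4,9/4]$, and $d_k(\hat\Sigma)\ge20w_m-w_1$. This gives Assumption 2.1.

For part 1, compare $k$ spikes equal to $20$ with $k$ spikes equal to $20+(km)^{-1/2}$, in the same directions. The Kullback–Leibler divergence is bounded, while the values of $S_j$ differ by a multiple of $\sqrt{k/m}$. Le Cam's two-point bound applies.

For part 2 we use the usual chi-square method, as in Cai and Ma (2013). Let $A$ be an $(m-k)\times k$ matrix of independent symmetric signs times $a$, where $a^2k(m-k)=b\sqrt{k/m}$. Put
$$P_A=\mathrm I+20\binom{\mathrm I_k}{A}\binom{\mathrm I_k}{A}^{t},\qquad P_X=P_0,\qquad P_Y=P_A.$$
For small $b$ the spikes lie in $[20,30]$, and $\|P_A-P_0\|_F^2\ge\|A\|_F^2=b\sqrt{k/m}$.

Write the second sample as $\sqrt{20}\binom{\mathrm I_k}{A}\mathbf F+\mathbf Z$, with independent standard normal matrices $\mathbf F$ and $\mathbf Z$, and reveal $\mathbf F$. With probability tending to one, $\|\mathbf F\|^2\le10m$. Let $A'$ be an independent copy of $A$. Conditionally on such an $\mathbf F$, the mixture over $A$ satisfies
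$$1+\chi^2=\mathrm E\exp\big(20\,\mathrm{Trace}\,A\mathbf F\mathbf F^tA'^t\big)\le\exp\big(200\,a^4k(m-k)\|\mathbf F\|^4\big)\le e^{Cb^2}.$$
The first inequality uses $\cosh s\le e^{s^2/2}$. For $b$ small enough, the total variation distance from the null law is at most $\epsilon+o(1)$. ∎
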